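\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\clip}{\mathsf{Clip}}
\newcommand{\diff}{\mathsf{Diff}}
\newcommand{\alg}{\texttt{RELAY}}
\newcommand{\porter}{\texttt{PORTER-DP}}
\newcommand{\xo}{x_{\mathrm{out}}}

\title{Private Decentralized Nonconvex Optimization at the Optimal Rate\\ with a Constant Number of Contacts per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private decentralized methods for nonconvex problems use a number of messages that grows polynomially with the inverse of their final error. We show that this is unnecessary under the assumptions of Li and Chi's main theorem for \porter{}: smoothness, bounded local variance and bounded gradient dissimilarity. Our algorithm \alg{} is locally differentially private, works with any contractive compressor, and reaches gradient norm $O(\phi_m^{1/2}n^{-1/4})$, where $n$ is the number of agents and $\phi_m$ is the privacy cost for one agent. The bound has no variance floor and does not depend on the network or the compressor. \alg{} contacts an average agent $O(1)$ times and synchronizes $O(\sqrt n)$ times, however small $\phi_m$ is. In high dimension, we prove that the rate is minimax optimal and that the number of contacts is optimal up to a factor $\log(1/\delta)$. We also prove that, under concentrated privacy, methods with private iterates need $\Omega(\sqrt n)$ synchronizations, even when all agents hold the same data.
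\end{abstract}

\section{Introduction}

Suppose that $n$ agents on a connected undirected graph $\mathcal G$ seek a stationary point of
\begin{equation}
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{z\in Z_i}\ell(x;z),\qquad x\in\R^d .
\end{equation}
The loss $\ell$ is $L$-smooth and may be nonconvex, and $Z_i$ holds the $m$ records of agent $i$. Agents may only send compressed vectors to their neighbors, and each agent requires $(\epsilon,\delta)$-local differential privacy (LDP) for its records. The cost of privacy is measured by
\[
\phi_m=\frac{\sqrt{d\log(1/\delta)}}{m\epsilon}\quad\text{for one agent},\qquad
\psi=\frac{\phi_m}{\sqrt n}\quad\text{for the network}.
\]

Li and Chi \cite{porter} analyzed this problem without a bound on the gradients. Their main theorem \cite[Theorem 3]{porter} assumes local variance at most $\sigma^2$ and $\|\nabla f_i-\nabla f\|\le\frac1{12}\|\nabla f\|$. It states that after $\phi_m^{-2}$ rounds, in each of which every agent transmits, \porter{} satisfies
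\begin{equation}\label{eq:porter}
\min_t\E\|\nabla f(\bar x^{(t)})\|\lesssim\max\Big\{\rho^{-4/3}(1-\alpha)^{-8/3}\sqrt{L\Delta\phi_m},\ \sigma\Big\}.
\end{equation}
Here $\Delta$ is the initial gap, $\rho$ the compression ratio and $\alpha$ the mixing rate.

The bound \eqref{eq:porter} never falls below $\sigma$ and does not improve with $n$. Yet improvement with $n$ is the reason to communicate in this setting. Every local gradient is already a descent direction, so an agent needs the others only to average out its privacy noise. This paper determines how much collaboration can gain, and how little communication is needed to gain it.

\subsection{Our contributions}

We propose \alg{} (Algorithm~\ref{alg}). Its unit of communication is a \emph{contact}, in which one agent receives at most three vectors and returns at most two.
\begin{enumerate}
\item Under assumptions weaker than those of \eqref{eq:porter}, \alg{} is $(\epsilon,\delta)$-LDP and
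\[
\E\|\nabla f(\xo)\|\lesssim\sqrt{(L\Delta+\sigma^2)\,\psi}.
\]
It makes $O(n)$ contacts in the whole run, arranged in $O(\sqrt n)$ synchronizations (Theorems~\ref{thm:priv} and~\ref{thm:main}). Neither count depends on $m,d,\epsilon,\delta,L,\Delta$ or $\sigma$.
\item With bounded gradients, \alg{} attains the rate $\psi^{2/3}$ of the server/client method of \cite{lowy}, again with $O(n)$ contacts (Theorem~\ref{thm:bdd}).
\item The rate in item 1 is minimax optimal under the concentrated privacy that \alg{} provides. Under $(\epsilon,\delta)$-LDP, the rate and the number of contacts are optimal in our problem class up to powers of $\log(1/\delta)$. These bounds hold for all interactive protocols (Theorem~\ref{thm:lb}).
\item Under concentrated privacy, methods with private iterates and $R$ synchronizations have error $\Omega(\sqrt{L\Delta\phi_m/R})$, even on identical datasets. \alg{} matches this for $3\le R\le\sqrt n$ (Theorem~\ref{thm:sync}).
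\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Guarantees under LDP, omitting constants and the dependence on $L,\Delta$ and gradient bounds. Utility is the gradient norm, and $\sigma$ is shown only where it is a floor. A packet is one compressed vector on one edge; counts are averaged over agents and include forwarding. $D\le1+\frac{\log n}{1-\alpha}$ is the diameter and $\Lambda=O(\log(2n/\phi_m))$. The method of \cite{lowy} uses a server and no compression.}
\medskip
\begin{tabular}{lcccc}
\toprule
Algorithm & Bounded gradient & Utility & Packets per agent & Rounds\\
\midrule
FedProx-SPIDER \cite{lowy} & yes & $\psi^{2/3}$ & $\mathrm{poly}(1/\psi)$ & $\mathrm{poly}(1/\psi)$\\
\porter{} \cite{porter} & yes & $\frac{\phi_m^{1/2}}{\rho^{2/3}(1-\alpha)^{4/3}}$ & $\phi_m^{-2}$ & $\phi_m^{-2}$\\
\porter{} \cite{porter} & no & $\frac{\phi_m^{1/2}}{\rho^{4/3}(1-\alpha)^{8/3}}+\sigma$ & $\phi_m^{-2}$ & $\phi_m^{-2}$\\
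\midrule
\alg{} (Theorem~\ref{thm:bdd}) & yes & $\psi^{2/3}$ & $D\Lambda/\rho$ & $nD\Lambda/\rho$\\
\alg{} (Theorem~\ref{thm:main}) & no & $\psi^{1/2}$ & $D\Lambda/\rho$ & $\sqrt nD\Lambda/\rho$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

\paragraph{Private decentralized optimization.}
PrivSGP-VR \cite{privsgp} and the compressed method DP-CSGP \cite{csgp} reach squared gradient norm of order $\psi$ under their own assumptions. PRDO \cite{prdo} allows heterogeneous data but assumes that clipping is inactive. All three communicate at every iteration. To our knowledge, no earlier nonconvex method obtains the full benefit of $n$ agents under LDP with a number of contacts independent of the accuracy.

\paragraph{Private variance reduction and local steps.}
Privatizing gradient differences gives the exponent $2/3$ for bounded gradients \cite{arora,tran,lowy,diff2}. The closest algorithm to ours is DIFF2-BVR-L-SGD \cite{diff2}. From it we take the idea of a rotating leader that corrects a global estimate with its own noisy gradient differences; see \cite{patel} for a non-private relative with client sampling. DIFF2-BVR-L-SGD assumes a trusted server and bounded gradients. It polls every client in every round, and its round bound is polynomial in $1/\phi_m$ even when the local Hessians agree. Dyadic noise addition goes back to \cite{dnpr} and is combined with normalized steps in \cite{tran}. Trees of gradient differences with geometrically decreasing batches appear in \cite{asi,arora}. Our batches consist of agents, and the new point is that one choice of their sizes controls the privacy noise, the dissimilarity and the number of contacts together.

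\paragraph{Gradient clipping.}
The bias of clipped SGD is studied in \cite{das,kolo}. Error feedback removes heterogeneity assumptions for server/client methods \cite{clip21,islamov}, at the cost of polynomially many rounds. We keep the dissimilarity assumption of \cite{porter}, in a relaxed form, and remove that cost.

\paragraph{Lower bounds.}
Theorem~\ref{thm:lb} combines rare large records \cite{barber} with packing and fingerprinting \cite{dssuv} arguments. Related federated estimation bounds are in \cite{cai,xue}. Theorem~\ref{thm:sync} modifies the chain function of \cite{carmon}, and follows the one-link-per-round strategy of non-private bounds such as \cite{wood}. Our modification makes each link visible only near the span of the earlier ones.

\subsection{Paper organization and notation}

Section~\ref{sec:prelim} fixes the model, Section~\ref{sec:alg} presents \alg{}, and Section~\ref{sec:thm} states the guarantees. The appendices contain the proofs. Norms are Euclidean or operator norms. The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide absolute constants, and $c,C$ are positive absolute constants. The initial point is $0$, and $\Delta\ge f(0)-\inf f$ is known. As in \cite{porter}, we assume $\phi_m<1$.

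\section{Preliminaries}\label{sec:prelim}

\paragraph{Mixing.}
We route messages on a breadth-first spanning tree of $\mathcal G$, rooted at an arbitrary untrusted agent. Only the diameter $D$ enters our bounds. To compare with \cite{porter}, let $W$ be a matrix supported on $\mathcal G$ whose rows and columns sum to one, and let $\alpha=\|W-\frac1n\mathbf1\mathbf1^\top\|<1$. Every entry of $W^t$ is positive once $\alpha^t<1/n$. Hence $D\le1+\log n/(1-\alpha)$.

\paragraph{Gradient clipping.}
Let $\clip_u$ be the projection onto the centered ball of radius $u$, which is $1$-Lipschitz. For a threshold $\tau$, put $c(x;z)=\clip_\tau(\nabla\ell(x;z))$ and
\[
H_i(x)=\frac1m\sum_{z\in Z_i}c(x;z),\qquad
\diff_i(x,y;u)=\frac1m\sum_{z\in Z_i}\clip_u\big(c(x;z)-c(y;z)\big).
\]
Replacing one record moves these vectors by at most $2\tau/m$ and $2u/m$, respectively.

\paragraph{Compression operators.}
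A $\rho$-compressor is a random map $\mathcal C$ with $\E\|\mathcal C(w)-w\|^2\le(1-\rho)\|w\|^2$, where $0<\rho\le1$. A \emph{packet} is one output of $\mathcal C$. In a \emph{round}, each edge carries at most one packet in each direction. We compress residuals repeatedly, as in \cite{huang}. To \emph{send $w$ with tolerance $\eta$}, the sender starts from $q=0$, and transmits $\mathcal C(w-q)$ and adds it to $q$ until $\|w-q\|\le\eta$. The receiver obtains $q$. By Markov's inequality,
\begin{equation}\label{eq:packets}
\Pr(\text{more than $s$ packets are used}\mid w)\le(1-\rho)^s\|w\|^2/\eta^2 .
\end{equation}

\paragraph{Local differential privacy.}
The \emph{transcript} of a protocol consists of its public coins and all its messages. The output is a function of the transcript.
\begin{definition}[Local privacy]
Let $P,P'$ be the laws of the transcript on two inputs that differ in one record of one agent. The protocol is $(\epsilon,\delta)$-LDP if always $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$. It is $\mu$-concentrated LDP if the R\'enyi divergences always satisfy $D_a(P\|P')\le a\mu^2/2$ for all $a>1$.
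\end{definition}
We use the following facts from \cite{bun}. Adding $\mathcal N(0,\varsigma^2I)$ to a statistic of sensitivity $u$ is $(u/\varsigma)$-concentrated. The squares of these parameters add under adaptive composition, and post-processing is free. For inputs that differ in $k$ records, $\mu$ becomes $k\mu$. Finally, $\mu$-concentrated privacy implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-privacy. Throughout, $\epsilon\le\log(1/\delta)$ and
\[
\mu=\frac{\epsilon}{2\sqrt{\log(1/\delta)}},\qquad\text{so that}\qquad\frac{\sqrt d}{m\mu}=2\phi_m .
\]
With this choice, $\mu$-concentrated LDP implies $(\epsilon,\delta)$-LDP.

\section{Proposed algorithm}\label{sec:alg}

\alg{} takes a target $0<\nu\le\sqrt{L\Delta}$, a threshold $\tau$, a number of epochs $K$ and a period $Q=2^J$, with
\[
1\le Q\le K,\qquad KQ\le n .
\]
Let $r=\Delta/(K\nu)$. Let $M\ge1$ be the least power of two with $Lr/M\le\nu$, and set $h=r/M$. Epoch $k$ has a starting point $x_k$ and an \emph{anchor} $y_k$. It consists of three steps.

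\begin{enumerate}
\item[(1)] \textbf{Estimating the gradient at the anchor.} The \emph{level} of $k\ge0$ is the largest $j\le J$ such that $2^j$ divides $k$. At level $j$, public coins draw
\[
n_j=\big\lceil16\sqrt{Q\,8^j}\,\big\rceil
\]
agents independently and uniformly, with replacement. Set $R_J=\tau$ and $R_j=4Lr2^j$ for $j<J$. For each time it is drawn, agent $i$ gives the \emph{reply}
\begin{equation}\label{eq:reply}
\mathcal N\Big(0,\Big(\frac{4sR_j}{m\mu}\Big)^2I\Big)+
\begin{cases}H_i(y_k),&j=J,\\ \diff_i(y_k,y_{k-2^j};R_j),&j<J,\end{cases}
\end{equation}
where this is the agent's $s$-th reply in the run. Distant anchors are thus compared rarely and by many agents, and nearby anchors often and by few.

\item[(2)] \textbf{Descending locally.} One leader takes $M$ normalized steps without communicating. It privately tracks the change in its own gradient since $y_k$. For $0\le l\le\log_2M$, it uses
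\begin{equation}\label{eq:track}
u_l=\min\{3Lh2^l,2\tau\},\quad a_l=u_l\sqrt{M/2^l},\quad S=\sum_la_l,\quad\varsigma_l^2=\frac{16a_lS}{(m\mu)^2}.
\end{equation}

\item[(3)] \textbf{Passing the iterate on.} The leader's last iterate starts the next epoch. A uniformly random iterate becomes the next anchor.
\end{enumerate}

\begin{algorithm}[ht]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $\nu,\tau,K,Q$; \textbf{initialize:} $x_{-1}=y_{-1}=0$
\For{$k=-1,0,\dots,K-1$, with leader $i_k=1+(k\bmod n)$}
\If{$k=-1$} let $g_{-1}$ be the leader's own level-$J$ reply at $y_{-1}$
\Else{} let $j$ be the level of $k$; the root obtains the average $d_k$ of $n_j$ replies \eqref{eq:reply}
\State $g_k=d_k$ if $j=J$, and $g_k=g_{k-2^j}+d_k$ otherwise
\EndIf
\State The leader obtains $x_k$, $y_k$ and a copy $\tilde g_k$ of $g_k$ (with $\tilde g_{-1}=g_{-1}$)
\State $e_0=0$, and $w_t=y_k+\frac tM(x_k-y_k)$ for $0\le t\le M$
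\For{$t=1,\dots,2M-1$, with $2^l$ the largest power of two dividing $t$}
\State $e_t=e_{t-2^l}+\diff_{i_k}(w_t,w_{t-2^l};u_l)+\mathcal N(0,\varsigma_l^2I)$
\State \textbf{if} $t\ge M$: $v_t=\tilde g_k+e_t$ and $w_{t+1}=w_t-hv_t/\|v_t\|$ \Comment{no move if $v_t=0$}
\EndFor
\State The leader draws $U$ uniformly from $\{M,\dots,2M-1\}$ and sends $w_{2M}$ and $w_U$
\State The root decodes them as $x_{k+1}$ and $y_{k+1}$
\EndFor
\State \textbf{output:} $\xo$ drawn uniformly from $y_0,\dots,y_K$
\end{algorithmic}
\end{algorithm}

Points are sent with tolerance $\eta_x=\nu/(6LK)$. Their packets are stored and forwarded unchanged, so all recipients decode the same point. Replies are summed on their way up the tree, using only the paths from drawn agents to the root. Each partial sum, and the copy $\tilde g_k$, is sent with tolerance $\eta_g=\nu/(nK)$.

\section{Theoretical guarantees}\label{sec:thm}

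\subsection{Assumptions}

\begin{assumption}[$L$-smoothness]\label{as:smooth}
Every $\nabla\ell(\cdot;z)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{as:bdd}
$\|\nabla\ell(x;z)\|\le G$ for all $x$ and $z$.
\end{assumption}
\begin{assumption}[Bounded initial variance]\label{as:var}
$\frac1m\sum_{z\in Z_i}\|\nabla\ell(0;z)-\nabla f_i(0)\|^2\le\sigma^2$ for all $i$.
\end{assumption}
\begin{assumption}[Bounded gradient dissimilarity]\label{as:sim}
$\|\nabla f_i(x)-\nabla f(x)\|\le\frac1{12}\|\nabla f(x)\|+\zeta$ for all $x$ and $i$.
\end{assumption}
The bound \eqref{eq:porter} requires $\zeta=0$ and the variance bound at every point. \alg{} does not need to know $\zeta$. Assumption~\ref{as:bdd} is used only in Theorem~\ref{thm:bdd}.

\subsection{Privacy and convergence guarantees of \alg}

\paragraph{Privacy guarantee.}
Privacy and communication cost do not depend on the assumptions.
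\begin{theorem}[Privacy and communication]\label{thm:priv}
On all datasets, \alg{} is $\mu$-concentrated LDP, and hence $(\epsilon,\delta)$-LDP, even if all local iterates are published. It makes $O(KQ)=O(n)$ contacts. Let $\Lambda=\log(2n+\tau/\nu+L\Delta/\nu^2)$. In expectation, it uses $O(KD\Lambda/\rho)$ rounds and $O(KQD\Lambda/\rho)$ packets over all edges together.
\end{theorem}

In the next two theorems, if the stated $\nu$ exceeds $\sqrt{L\Delta}$, we output $0$. This suffices because $\|\nabla f(0)\|\le\sqrt{2L\Delta}$.

\paragraph{Convergence with bounded gradients.}
\begin{theorem}\label{thm:bdd}
Let Assumptions~\ref{as:smooth}, \ref{as:bdd} and~\ref{as:sim} hold. Set $\tau=G$ and $\nu=(GL\Delta)^{1/3}\psi^{2/3}+G\psi$. Let $Q$ be the largest power of two not exceeding $\max\{1,G\phi_m/\nu\}$, and let $K=\lfloor n/Q\rfloor$. Then $\E\|\nabla f(\xo)\|\lesssim\nu+\zeta$.
\end{theorem}
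The rate itself is known with a server and without Assumption~\ref{as:sim} \cite{lowy}. The gain here is in communication.

\paragraph{Convergence without bounded gradients.}
\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{as:smooth}, \ref{as:var} and~\ref{as:sim} hold. Let $K=Q$ be any power of two in $[1,\sqrt n]$. Set $\nu=\sqrt{(L\Delta+\sigma^2)\phi_m/K}$ and $\tau=(6L\Delta+\sigma^2)/\nu$. Then $\E\|\nabla f(\xo)\|\lesssim\nu+\zeta$. In particular, the largest such $K$ gives
\[
\E\|\nabla f(\xo)\|\lesssim\frac{\sqrt{(L\Delta+\sigma^2)\,\phi_m}}{n^{1/4}}+\zeta
\]
with $O(1)$ contacts and $O\big(D\rho^{-1}\log(2n/\phi_m)\big)$ expected packets per agent, on average over the agents.
\end{theorem}
For $\zeta=0$, this divides the first term of \eqref{eq:porter} by $n^{1/4}\rho^{-4/3}(1-\alpha)^{-8/3}$ and replaces the floor $\sigma$ by $\sigma\sqrt\psi$. The number of packets is logarithmic in $1/\phi_m$, where that of \porter{} is quadratic.

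\subsection{Lower bounds}

\paragraph{Utility and contacts.}
Consider any interactive protocol in which the transcript so far determines the next speaker. Computation and message length are unrestricted. An agent \emph{participates} if it is asked for a message that may depend on its data; forwarding does not count. Define
\[
\mathcal R(N)=\min\Big\{\sqrt{L\Delta},\ N^{-1/4}\sqrt{(L\Delta+\sigma^2)\phi_m}\Big\}.
\]
\begin{theorem}\label{thm:lb}
In each case below there is an instance satisfying Assumptions~\ref{as:smooth}, \ref{as:var} and~\ref{as:sim} with the stated error. If $\sigma^2\ge L\Delta$, its variance bound holds at every point.
\begin{enumerate}
\item[(a)] If the protocol is $\mu$-concentrated LDP and $d\ge4\max\{1,n\mu^2\}$, then $\E\|\nabla f(\xo)\|\gtrsim\mathcal R(n)$ on an instance with identical datasets, so that $\zeta=0$.
\item[(b)] Let the protocol be $(\epsilon,\delta)$-LDP with at most $N\in[1,n]$ expected participants on every input. If $\epsilon\le1$, $\delta\le\epsilon^2/(4nd)$ and $d\ge CN\epsilon^2$, then $\E\|\nabla f(\xo)\|\gtrsim\mathcal R(N)/\log^{1/4}(1/\delta)$ on an instance with $\zeta\lesssim\mathcal R(N)$.
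\end{enumerate}
\end{theorem}
With $K\asymp\sqrt N$, Theorem~\ref{thm:main} attains $O(\mathcal R(N))$ on these classes using $O(N)$ contacts.

\paragraph{Synchronizations.}
A protocol with \emph{$R$ synchronizations} has $R$ phases. During a phase, each agent works alone and queries the values and gradients of its sample losses at adaptively chosen points. This is its only access to its data. After each phase, the agents exchange arbitrary messages. The protocol has \emph{private iterates} if, for each $i$, the transcript together with the query points of agent $i$ is $\mu$-concentrated private with respect to $Z_i$. \alg{} is such a protocol with $R=2K+1$.
\begin{theorem}\label{thm:sync}
Consider a protocol with private iterates, $R\ge1$ synchronizations and at most $T\ge1$ query points per agent. Let $\mu\le1$ and $d\ge CR\log(2nRT)$. There is an $L$-smooth instance with identical datasets, and with variance at most $L\Delta$ at every point, on which
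\[
\E\|\nabla f(\xo)\|\gtrsim\sqrt{L\Delta\phi_m/R}.
\]
\end{theorem}
Thus for $\sigma^2=L\Delta$, $\zeta=0$, $R\ge3$ and large $d$, the minimax error of this class of protocols is
\[
\Theta\Big(\sqrt{L\Delta\phi_m/\min\{R,\sqrt n\}}\Big).
\]

\section{Conclusions}

Under the assumptions of \cite{porter}, the optimal private rate needs only a constant number of contacts per agent. For methods with private iterates, these contacts must be spread over about $\sqrt n$ synchronizations, and that many suffice.

\alg{} relies on a fixed spanning tree and on full local gradients, with $O(m(n+L\Delta/\nu^2))$ sample gradients in total. We do not claim optimality on the smaller class where the variance is far below $L\Delta$ at every point. We also leave open whether Theorem~\ref{thm:sync} holds without private iterates.

\appendix

\section{Proof of Theorem~\ref{thm:priv}}

\paragraph{Privacy.}
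Fix the public coins, an agent $i$ and the data of the other agents. The sensitivities and noise levels of all releases of agent $i$ are then fixed. Its $s$-th reply has sensitivity $2R_j/m$, so it contributes $\mu^2/(4s^2)$ to the squared privacy parameter. An epoch as leader has $M/2^l$ increments of level $l$, and contributes
\[
\sum_l\frac M{2^l}\cdot\frac{4u_l^2}{m^2\varsigma_l^2}=\sum_l\frac{\mu^2a_l}{4S}=\frac{\mu^2}4 .
\]
Since $K\le n$, the agent leads at most twice. The total is at most $(\pi^2/24+1/2)\mu^2<\mu^2$. All iterates, packets and packet counts depend on $Z_i$ only through these releases, which proves privacy.

\paragraph{Contacts.}
At most $2K/2^j$ epochs have level $j$. So the number of draws is at most
\begin{equation}\label{eq:draws}
\sum_{j\le J}\frac{2K}{2^j}\cdot17\sqrt{Q8^j}=34K\sqrt Q\sum_{j\le J}2^{j/2}\le120KQ\le120n .
\end{equation}
The leaders add $K+1$ contacts. For any given draw, the number of earlier draws of the same agent is binomial with mean at most $120$. Hence the counter in \eqref{eq:reply} satisfies
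\begin{equation}\label{eq:counter}
\E s^2\le C .
\end{equation}

\paragraph{Location of the iterates.}
If $M=1$ then $h=r\ge\nu/(LK)$, and otherwise $h>\nu/(2L)$. In both cases $\eta_x\le h\le r$. Descent steps have length at most $h$, so
\begin{equation}\label{eq:geom}
\|x_{k+1}-x_k\|\le2r,\quad\|y_{k+1}-x_k\|\le r,\quad\|x_k-y_k\|\le3r,\quad\|y_{k+1}-y_k\|\le4r .
\end{equation}
Since $2(K+1)r\le4\Delta/\nu$, every point used lies in $\mathcal B=\{x:\|x\|\le4\Delta/\nu\}$.

\paragraph{Packets.}
Each epoch consists of $O(1)$ sweeps of a tree of depth at most $D$, with $O(1)$ vectors on each edge used. Each contact uses at most $D$ edges. Let $B$ be the largest number of packets in any encoding. The run takes $O(KDB)$ rounds and $O(KQDB)$ packets.

There are $O(nK)$ possible encodings. An encoded point has $\|w\|/\eta_x\le24KL\Delta/\nu^2$. By \eqref{eq:counter} and $\phi_m<1$, a reply has root mean square norm $O(\tau+L\Delta/\nu)$. By \eqref{eq:draws}, partial sums and the vectors $g_k$ have root mean square norm $O(n(\tau+L\Delta/\nu))$. Summing \eqref{eq:packets} over the encodings gives $\Pr(B>s)\le e^{C\Lambda-\rho s}$. Hence $\E B\lesssim\Lambda/\rho$. \qed

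\section{Proof of Theorems~\ref{thm:bdd} and~\ref{thm:main}}

Both theorems follow from one lemma. Define the clipping bias $b$ and a scale $\omega$ by
\[
b=\max_i\sup_{x\in\mathcal B}\|H_i(x)-\nabla f_i(x)\|,\qquad
\omega=\begin{cases}Lr,&Q\ge2,\\ \min\{Lr,\sqrt{\tau Lr}\},&Q=1.\end{cases}
\]
\begin{lemma}\label{lem:master}
Under Assumptions~\ref{as:smooth} and~\ref{as:sim}, $\E\|\nabla f(\xo)\|\lesssim\bar\nu:=\nu+\zeta+b+\phi_m(\tau/Q+\omega)$.
\end{lemma}

Write $H=\frac1n\sum_iH_i$ and $A_k=\E\|\nabla f(y_k)\|$, which is finite since $y_k\in\mathcal B$. On $\mathcal B$, Assumption~\ref{as:sim} gives
\begin{equation}\label{eq:sim}
\max\big\{\|H_i-\nabla f\|,\ \|H_i-H\|\big\}\le\tfrac1{12}\|\nabla f\|+2\bar\nu .
\end{equation}
Each $c(\cdot;z)$ is $L$-Lipschitz and bounded by $\tau$. By \eqref{eq:geom}, consecutive anchors are within $4r$, and consecutive points $w_t$ are within $3h$. So the outer clipping in $\diff_i$ never acts, and every call returns exactly $H_i(x)-H_i(y)$.

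\subsection{Function value descent}

Fix an epoch $k$ with leader $i$. Unrolling the recursion gives
\[
e_t=H_i(w_t)-H_i(y_k)+\xi_t,
\]
where $\xi_t$ is a sum of independent Gaussian vectors, at most one of each level. Thus
\[
\E\|\xi_t\|^2\le d\sum_l\varsigma_l^2=64S^2\phi_m^2 .
\]
By \eqref{eq:track}, $a_l=\sqrt M\min\{3Lh2^{l/2},\,2\tau2^{-l/2}\}$. Summing the first entry over $2^l\le M$ gives $S\lesssim Lr$. Moreover, the first entry increases geometrically, the second decreases geometrically, and their minimum is at most $\sqrt{6\tau Lh}$. So also $S\lesssim\sqrt{\tau Lr}$. Therefore $\E\|\xi_t\|\lesssim\phi_m\omega\le\bar\nu$.

Let $E_k=\E\|\tilde g_k-H_i(y_k)\|$. Since $v_t=H_i(w_t)+(\tilde g_k-H_i(y_k))+\xi_t$, inequality \eqref{eq:sim} yields
\begin{equation}\label{eq:verr}
\E\|v_t-\nabla f(w_t)\|\le\tfrac1{12}\E\|\nabla f(w_t)\|+E_k+C\bar\nu .
\end{equation}
For any $a$ and $v\ne0$, we have $\langle a,v/\|v\|\rangle\ge\|v\|-\|v-a\|\ge\|a\|-2\|v-a\|$. By smoothness and $Lh\le\nu$,
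\begin{equation}\label{eq:step}
f(w_{t+1})\le f(w_t)-h\|\nabla f(w_t)\|+2h\|v_t-\nabla f(w_t)\|+h\nu/2
\end{equation}
for $M\le t<2M$. This also holds when $v_t=0$.

Next we account for the compression of points. On $\mathcal B$ we have $\|\nabla f\|\le\sqrt{2L\Delta}+4L\Delta/\nu\le6L\Delta/\nu$. Hence
\[
f(x_{k+1})\le f(w_{2M})+(6L\Delta/\nu)\eta_x=f(w_{2M})+r\nu .
\]
Since $U$ is uniform and $L\eta_x\le\nu$, we also have $A_{k+1}\le\frac1M\sum_{t=M}^{2M-1}\E\|\nabla f(w_t)\|+\nu$. Summing \eqref{eq:step} over $t$ and using \eqref{eq:verr} gives
\[
\E f(x_{k+1})\le\E f(x_k)-\tfrac56rA_{k+1}+2rE_k+Cr\bar\nu .
\]
Now sum over $k=-1,\dots,K-1$ and use $\Delta/r=K\nu$:
\begin{equation}\label{eq:descent}
\frac56\sum_{k=0}^KA_k\le2\sum_{k=-1}^{K-1}E_k+CK\bar\nu .
\end{equation}

\subsection{Sum of gradient estimation errors}

In the first epoch the leader uses its own reply, so the only error is Gaussian:
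\begin{equation}\label{eq:warm}
E_{-1}\le8\tau\phi_m\le8Q\bar\nu\le8K\bar\nu .
\end{equation}
This is why $\|\nabla f(0)\|$, which may be much larger than $K\nu$, never enters the bound. For $k\ge0$, \eqref{eq:sim} gives
\begin{equation}\label{eq:Ek}
E_k\le\tfrac1{12}A_k+\E\|g_k-H(y_k)\|+3\bar\nu .
\end{equation}

The group sizes were chosen so that both \eqref{eq:draws} and the following bound hold:
\begin{equation}\label{eq:weights}
\sum_{j\le J}\frac{2^j}{\sqrt{n_j}}\le\frac14\sum_{j\le J}\Big(\frac{2^j}Q\Big)^{1/4}\le\frac1{4(1-2^{-1/4})}<\frac{12}7 .
\end{equation}

Let epoch $a$ have level $j<J$. Its error $\varepsilon_a=d_a-\big(H(y_a)-H(y_{a-2^j})\big)$ has three parts.
\begin{itemize}
\item \emph{Sampling.} Given the past, the two anchors are fixed and the drawn agents are independent and uniform. So $H_i(y_a)-H_i(y_{a-2^j})$ has the correct mean. By \eqref{eq:sim}, it deviates from this mean by at most $\frac1{12}(\|\nabla f(y_a)\|+\|\nabla f(y_{a-2^j})\|)+4\bar\nu$. Averaging divides the root mean square deviation by $\sqrt{n_j}$.
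\item \emph{Privacy noise.} Given the draws, the noises are independent and centered. By \eqref{eq:counter}, their average has expected norm $O(R_j\phi_m/\sqrt{n_j})$. Here $R_j\phi_m\le4\cdot2^j\bar\nu$, because $j<J$ forces $Q\ge2$.
\item \emph{Compression.} Fewer than $n$ partial sums are encoded, so this error is at most $n\eta_g=\nu/K$.
\end{itemize}
Therefore
\begin{equation}\label{eq:node}
\E\|\varepsilon_a\|\le\frac{A_a+A_{a-2^j}}{12\sqrt{n_j}}+\frac{C2^j\bar\nu}{\sqrt{n_j}}+\frac\nu K .
\end{equation}
For $j=J$, put $\varepsilon_a=d_a-H(y_a)$. Since $R_J\phi_m=\tau\phi_m\le2^J\bar\nu$, the same argument gives \eqref{eq:node} without the term $A_{a-2^j}$.

The error $g_k-H(y_k)$ is the sum of $\varepsilon_a$ along the recursion that defines $g_k$. This recursion visits at most one epoch of each level, and there are $J+1\le K$ levels. By \eqref{eq:weights}, the last two terms of \eqref{eq:node} contribute $O(\bar\nu)$ to each $g_k$.

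For the first term, an epoch $a$ of level $j$ enters only $g_a,\dots,g_{a+2^j-1}$. Also, each index occurs at most once among the numerators of a given level. Indeed, for $j<J$ the index $a$ is an odd multiple of $2^j$ and $a-2^j$ is an even multiple. After summing over $k$, the coefficient of each $A_a$ is thus at most $\frac1{12}\sum_j2^j/\sqrt{n_j}<\frac17$. We conclude that
\begin{equation}\label{eq:sumerr}
\sum_{k=0}^{K-1}\E\|g_k-H(y_k)\|\le\frac17\sum_{k=0}^{K-1}A_k+CK\bar\nu .
\end{equation}

\subsection{Convergence rate}

Substituting \eqref{eq:warm}, \eqref{eq:Ek} and \eqref{eq:sumerr} into \eqref{eq:descent} gives
\[
\Big(\frac56-\frac16-\frac27\Big)\sum_{k=0}^KA_k\le CK\bar\nu .
\]
The coefficient equals $8/21$, which proves Lemma~\ref{lem:master}.

\paragraph{Theorem~\ref{thm:bdd}.}
Here $b=0$. Since $\nu\ge G\psi$, we have $Q\le\sqrt n$. So $Q\le K$ and $n/2\le KQ\le n$. By the choice of $Q$, $\phi_m\tau/Q\le2\nu$. Note that $\nu^3\ge GL\Delta\psi^2$. If $Q\ge2$, then $Q\le G\phi_m/\nu$ and
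\[
\phi_m\omega=\frac{\phi_mL\Delta}{K\nu}\le\frac{2Q\phi_mL\Delta}{n\nu}\le\frac{2GL\Delta\psi^2}{\nu^2}\le2\nu .
\]
If $Q=1$, then $K=n$ and $\phi_m\omega\le\sqrt{GL\Delta\psi^2/\nu}\le\nu$. In both cases $\bar\nu\lesssim\nu+\zeta$. \qed

\paragraph{Theorem~\ref{thm:main}.}
For $z\in Z_i$, let $s_z=\|\nabla\ell(0;z)-\nabla f_i(0)\|$. For $x\in\mathcal B$,
\[
\|\nabla\ell(x;z)\|\le s_z+\tfrac{13}{12}\sqrt{2L\Delta}+\zeta+4L\Delta/\nu\le s_z+\zeta+6L\Delta/\nu .
\]
So clipping at $\tau$ moves this gradient by at most $\zeta+(s_z-\sigma^2/\nu)_+$. We have $(s-t)_+\le s^2/(4t)$ for $t>0$, and all $s_z$ vanish if $\sigma=0$. Assumption~\ref{as:var} therefore gives $b\le\zeta+\nu/4$. Moreover $\phi_m\tau/Q\le6\nu$ and $\phi_m\omega\le\phi_mL\Delta/(K\nu)\le\nu$. Hence $\bar\nu\lesssim\nu+\zeta$. Finally $\tau/\nu+L\Delta/\nu^2\le7K/\phi_m$, so $\Lambda\lesssim\log(2n/\phi_m)$ in Theorem~\ref{thm:priv}. \qed

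\section{Proof of Theorem~\ref{thm:lb}}

In this appendix and the next, $\chi:\R\to[0,1]$ is a fixed nondecreasing $C^\infty$ function. It equals $0$ exactly on $(-\infty,\frac12]$ and $1$ exactly on $[1,\infty)$.

\paragraph{Reduction to mean estimation.}
Records are vectors in the unit ball. Each agent has $k$ informative records, and its other records are $0$. Let $q=k/m$, and let $\bar z$ be the mean of all $nk$ informative records. We construct a loss, a scale $\lambda$ and a map $\hat z$ into the unit ball such that
\begin{equation}\label{eq:red}
\|\nabla f(x)\|\ge\tfrac\lambda2\|\hat z(x)-\bar z\|,\qquad
\|\nabla f_i-\nabla f\|\lesssim\lambda,\qquad
\lambda\asymp\min\big\{\sqrt{L\Delta},\sqrt{(L\Delta+\sigma^2)q}\big\}.
\end{equation}

If $\sigma^2\ge L\Delta$, take $\lambda=\min\{\sqrt{L\Delta},\sigma\sqrt q\}$ and $\ell(x;z)=\frac L2\|x\|^2-\frac\lambda q\langle z,x\rangle$. Then $\nabla f(x)=Lx-\lambda\bar z$. The gap is at most $\lambda^2/(2L)\le\Delta$, and the variance is at most $\lambda^2/q\le\sigma^2$ everywhere. So \eqref{eq:red} holds with $\hat z=\clip_1(Lx/\lambda)$.

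If $\sigma^2<L\Delta$, let $\Gamma(w)=(1-\chi(\|w\|))w$. Its first two derivatives are bounded by an absolute constant $C_0\ge1$. Put $\gamma=1/(4C_0)$, $a=\sqrt{\Delta/(qL)}$ and $w=x/a-e$ for a fixed unit vector $e$. Take
\[
\ell(x;z)=\frac{La^2}2\Big(\frac q2\|w\|^2-\gamma\langle z,\Gamma(w)\rangle\Big),\qquad\lambda=\frac\gamma2\sqrt{qL\Delta}.
\]
This loss is $L$-smooth, and the gap is at most $\Delta$. The variance at $0$ vanishes because $\Gamma'(-e)=0$. We have $\nabla f=\lambda(w/\gamma-\Gamma'(w)^\top\bar z)$. This equals $\lambda(w/\gamma-\bar z)$ if $\|w\|\le\frac12$, and has norm at least $\lambda$ otherwise. So \eqref{eq:red} holds with $\hat z=\clip_1(w/\gamma)$.

It remains to show that $\E\|\hat z(\xo)-\bar z\|\ge c$ for a suitable $k$ and a random input. We use the product structure of protocols. Grouping the messages by sender, the likelihood of a transcript $\pi$ has the form $\prod_ip_i(\pi;Z_i)$. The factor $p_i$ does not depend on $Z_i$ if agent $i$ does not participate in $\pi$.

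\paragraph{Part (a).}
Let $k=\lfloor\sqrt{d/n}/(2\mu)\rfloor$, so that $1\le k\le m$ and $q\asymp\psi$. Choose $u$ uniformly from a $\frac12$-separated set of $2^d$ points in the unit ball. Set every informative record equal to $u$, and let $P_u$ be the law of the transcript. Let $P_u^{i}$ be this law when the records of agent $i$ alone are replaced by $0$. The product structure and group privacy give
\[
\mathrm{KL}(P_u\|P_0)=\sum_i\mathrm{KL}(P_u\|P_u^{i})\le nk^2\mu^2/2\le d/8 .
\]
By Fano's inequality and $d\ge4$, every decoder of $u$ errs with probability at least $\frac12$. Hence $\E\|\hat z-u\|\ge\frac18$.

\paragraph{Part (b).}
Let $k=\lfloor\sqrt{d/N}/(18\epsilon)\rfloor$, so that $16\le k\le m$ and $q\asymp\phi_m/\sqrt{N\log(1/\delta)}$. For this part, multiply all records, $\bar z$ and $\hat z$ by $\sqrt d$. Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, let the informative records $z_{is}\in\{\pm1\}^d$ be independent, with independent coordinates and mean $\theta$. With $\Pi$ the transcript, define
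\[
S_i=\sum_{s\le k}(z_{is}-\theta),\qquad h_i=\E[S_i\mid\Pi,\theta],\qquad V_i=\E\|h_i\|^2 .
\]
By the product structure, the datasets remain independent given $(\Pi,\theta)$. So $\E\langle h_i,h_{i'}\rangle=\E\langle S_i,S_{i'}\rangle=0$ for $i\ne i'$. Also $h_i=0$ unless agent $i$ participates, an event whose probability we call $\pi_i$.

Differentiating the likelihood of the records gives $(1-\theta_l^2)\partial_l\E[\hat z_l\mid\theta]=\E[\hat z_l\sum_iS_{il}\mid\theta]$. Integrate by parts in $\theta_l$ and sum over $l$:
\begin{equation}\label{eq:fp}
2\E\langle\hat z,\theta\rangle=\E\Big\langle\hat z,\sum_ih_i\Big\rangle\le\Big(d\sum_iV_i\Big)^{1/2}.
\end{equation}

We have $V_i=\sum_s\E X_s$, where $X_s=\langle h_i(\Pi,\theta),z_{is}-\theta\rangle$ and $|X_s|\le4kd$. Define $X_s'$ in the same way, but with the transcript of a run in which $z_{is}$ is resampled. Given $\theta$, that transcript has the law of $\Pi$ and is independent of $z_{is}$. Hence $\E X_s'=0$ and $\E|X_s'|\le\E\|h_i\|\le\sqrt{\pi_iV_i}$. Applying privacy to the positive and negative parts gives
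\[
\E X_s\le(e^\epsilon-1)\E|X_s'|+8kd\delta .
\]
Thus $V_i\le2k\epsilon\sqrt{\pi_iV_i}+8k^2d\delta$, and so $V_i\le4k^2\epsilon^2\pi_i+16k^2d\delta$. Summing gives $\sum_iV_i\le8k^2\epsilon^2N$.

By \eqref{eq:fp}, $2\E\langle\hat z,\theta\rangle\le d/6$. Therefore $\E\|\hat z-\theta\|^2\ge d/3-d/6=d/6$. On the other hand, $\E\|\bar z-\theta\|^2=2d/(3nk)\le d/24$. The triangle inequality in $L^2$ gives $\E\|\hat z-\bar z\|^2\ge d/24$. Since $\|\hat z-\bar z\|\le2\sqrt d$, we obtain $\E\|\hat z-\bar z\|\ge\sqrt d/48$. \qed

\section{Proof of Theorem~\ref{thm:sync}}

\subsection{A localized chain}

Let $p=R+2$, and let $u_1,\dots,u_p$ be orthonormal. Write $t_l=\langle u_l,x\rangle$ and $t_0=1$. Let $P_l$ be the projection onto the orthogonal complement of $u_1,\dots,u_l$. Put $\Phi(t)=4\arctan t+2\pi$, so that $\Phi>0$, $0<\Phi'\le4$, and $\Phi'\ge2$ on $[-1,1]$. For a constant $\kappa\ge1$, define
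\begin{gather*}
\gamma_l=\chi(t_{l-1})\Phi(t_l),\qquad
\beta_l=\chi\Big(\frac{\|P_{l-1}x\|}\kappa\Big)\Big(1-\chi\Big(\sum_{s=l}^p\chi(2t_s)\Big)\Big),\\
V(x)=\Big(1-\chi\Big(\frac{\|x\|}{\kappa\sqrt p}\Big)\Big)\sum_{l=1}^p(1-\beta_l)\gamma_l,\qquad F(x)=\frac12\|x\|^2-V(x).
\end{gather*}
The mask $\beta_l$ hides the last active link when $x$ is far from the span of the earlier directions. Let $V_j$ be given by the same formulas with both sums ending at $j$, so that $V_0=0$. It depends only on $u_1,\dots,u_j$. For $1\le j<p$, define the closed sets
\[
\mathcal D_j=\{\|x\|\le\kappa\sqrt p\}\cap\Big(\{t_j\ge\tfrac12,\ \|P_jx\|\le\kappa\}\cup\bigcup_{s>j}\{t_s\ge\tfrac14\}\Big).
\]
They satisfy $\mathcal D_1\supseteq\mathcal D_2\supseteq\cdots$.

\begin{lemma}\label{lem:chain}
There are absolute constants $C_1$ and $\kappa$ such that:
\begin{enumerate}
\item[(i)] $0\le V\le C_1p$, $\|\nabla V\|\le C_1\sqrt p$ and $\|\nabla^2V\|\le C_1$;
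\item[(ii)] $V=V_j$ on the complement of $\mathcal D_j$;
\item[(iii)] $\|\nabla F\|\ge1$ on the complement of $\mathcal D_{p-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $O_l=\{\beta_l\gamma_l>0\}$. On $O_l$ we have $t_{l-1}>\frac12$, $t_s<\frac12$ for all $s\ge l$, and $\|P_{l-1}x\|>\kappa/2$. So these sets are disjoint. Outside $O_l$, some factor of $\beta_l\gamma_l$ vanishes together with all its derivatives.

On $O_l$, the sum $\Sigma=\sum_{s\ge l}\chi(2t_s)$ is less than $1$. Since $\chi\ge0$, we have $(\chi')^2\le2\|\chi''\|_\infty\chi$, and so $\|\nabla\Sigma\|^2\le C\Sigma\le C$. The Hessian of $\Sigma$ is diagonal in the $u_s$ and bounded. Hence $Y=\sum_l\beta_l\gamma_l$ and its first two derivatives are bounded by a constant independent of $\kappa\ge1$.

The sum $\sum_l\gamma_l$ is $O(p)$, its gradient is $O(\sqrt p)$, and its Hessian is tridiagonal in the $u_s$ with bounded entries. The radial cutoff has gradient $O(p^{-1/2})$ and Hessian $O(1/p)$. The product rule proves (i) with $C_1$ independent of $\kappa$. Enlarge $C_1$ so that $\|\nabla Y\|\le C_1$, and set $\kappa=2C_1+10$.

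(ii) Both functions vanish if $\|x\|>\kappa\sqrt p$. Otherwise $t_s<\frac14$ for all $s>j$. So the masks $\beta_l$ with $l\le j$ agree in $V$ and $V_j$, and $\gamma_l=0$ for $l>j+1$. Finally, either $t_j<\frac12$ and $\gamma_{j+1}=0$, or $\|P_jx\|>\kappa$ and $\beta_{j+1}=1$.

(iii) If $\|x\|\ge\kappa\sqrt p/2$, then $\|\nabla F\|\ge(\kappa/2-C_1)\sqrt p\ge1$. Otherwise $V=\sum_l\gamma_l-Y$ near $x$, and $t_p<\frac14$.

Suppose that $x\in O_l$. Then $\gamma_s$ vanishes near $x$ for $s>l$, so $P_{l-1}\nabla\sum_s\gamma_s=\chi(t_{l-1})\Phi'(t_l)u_l$. Hence $\|P_{l-1}\nabla F\|\ge\kappa/2-4-C_1=1$.

If $x$ lies in no $O_l$, then $\nabla Y(x)=0$. Let $l$ be the first index with $t_l<1$. Then $\chi(t_{l-1})=1$ and $\langle u_l,\nabla F\rangle\le t_l-\Phi'(t_l)\le-1$.
\end{proof}

\subsection{The instance}

Let $k=\lfloor\sqrt d/(9\kappa\mu)\rfloor$ and $q=k/m$. Then $1\le k\le m$ and $q\asymp\phi_m$. Put $\lambda=L/(1+C_1)$ and $a^2=\Delta/(q\lambda C_1p)$. Every agent holds $m-k$ records with loss $\frac{q\lambda}2\|x\|^2$, and $k$ records with loss
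\[
\frac{q\lambda}2\|x\|^2-\lambda a^2V(x/a).
\]
Then $f_i=f=q\lambda a^2F(x/a)$. By Lemma~\ref{lem:chain}(i), the losses are $L$-smooth, the gap is at most $\Delta$, and the variance is at most $q\lambda^2a^2C_1^2p\le L\Delta$ everywhere. By Lemma~\ref{lem:chain}(iii), if $x/a\notin\mathcal D_{p-1}$, then
\begin{equation}\label{eq:large}
\|\nabla f(x)\|\ge q\lambda a=\sqrt{q\lambda\Delta/(C_1p)}\gtrsim\sqrt{L\Delta\phi_m/R}.
\end{equation}

\subsection{One link per synchronization}

Draw the orthonormal vectors uniformly at random, and divide all query points by $a$. Add a phase $R+1=p-1$ in which one agent queries the output. This preserves privacy, and we increase $T$ by one. Given $u_1,\dots,u_j$, each later vector is uniform on the unit sphere of a subspace of dimension at least $d/2$. For such a vector $u$, a fixed $v$ with $\|v\|\le1$, and $t>0$, the spherical cap bound \cite[Lemma 2.2]{ball} gives
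\begin{equation}\label{eq:cap}
\Pr(\langle u,v\rangle\ge t)\le e^{-dt^2/4}.
\end{equation}

Let $\mathcal E_j$ be the event that all queries in phases $1,\dots,j$ avoid $\mathcal D_j$, and let $\mathcal E_0$ be the sure event. Fix $j$ and an agent $i$. Consider two other runs with the same coins:
\begin{itemize}
\item in run 0, every agent has $V_{j-1}$ in place of $V$;
\item in run 1, agent $i$ has $V_j$ and all other agents have $V_{j-1}$.
\end{itemize}
On $\mathcal E_{j-1}$, Lemma~\ref{lem:chain}(ii) shows that the true run and run 1 agree until phase $j$ begins. In phase $j$, the queries of agent $i$ agree up to and including its first query in $\mathcal D_j$. So the probability that $\mathcal E_{j-1}$ holds and agent $i$ enters $\mathcal D_j$ in phase $j$ is at most the probability that it ever queries $\mathcal D_j$ in run 1. There are two ways to do so.

First, it may query a point with $\|x\|\le\kappa\sqrt p$ and $t_s\ge\frac14$ for some $s>j$. Run 1 depends only on $u_1,\dots,u_j$ and the coins. By \eqref{eq:cap}, this has probability at most $Tp\,e^{-d/(64\kappa^2p)}$.

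Second, it may query a point with $t_j\ge\frac12$ and $\|P_jx\|\le\kappa$. Call this event $\mathcal A$. Such a point satisfies
\[
\Big\langle u_j,\frac{P_{j-1}x}{\|P_{j-1}x\|}\Big\rangle\ge\frac1{\sqrt{1+4\kappa^2}}\ge\frac1{3\kappa}.
\]
Run 0 depends only on $u_1,\dots,u_{j-1}$ and the coins, so $\Pr_0(\mathcal A)\le Te^{-d/(36\kappa^2)}$ by \eqref{eq:cap}. For fixed $u_1,\dots,u_p$, the inputs of the two runs differ in $k$ records of agent $i$. Because its iterates are private, the order-two R\'enyi divergence between the two laws of its queries is at most $k^2\mu^2\le d/(81\kappa^2)$. Apply the Cauchy--Schwarz inequality, and then Jensen's inequality over the vectors:
\[
\Pr\nolimits_1(\mathcal A)\le\sqrt{e^{k^2\mu^2}\Pr\nolimits_0(\mathcal A)}\le\sqrt T\,e^{-cd}.
\]

Summing over $i$ and $j$, the event $\mathcal E_{p-1}$ fails with probability at most $np\,(Tp\,e^{-cd/p}+\sqrt Te^{-cd})$. This is at most $\frac12$ when $d\ge CR\log(2nRT)$. On $\mathcal E_{p-1}$, the output satisfies \eqref{eq:large}. Hence some fixed choice of $u_1,\dots,u_p$ gives the claimed expected error. \qed

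\end{document}
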